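# Quantifying the Limits of Perturbation Robustness in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) recovers a reward function from a policy by inverting a behavioural model. Skalse and Abate showed that no continuous behavioural model makes this inversion robust to small perturbations of the policy. Their counterexamples are nearly trivial rewards, which disappear once rewards are standardised. We determine how much robustness can be regained by standardising rewards, by imposing linear constraints on them, and by choosing the best possible continuous model. Fix the number of actions and any accuracy better than random guessing. With $n$ states and $k-1$ constraints, the largest tolerable perturbation is $\Theta(1/\log(2+n/k))$, in every environment. Robustness that is independent of $n$ therefore requires a constant fraction of the reward's degrees of freedom to be fixed in advance. For two actions and perturbations of a fixed size $\delta<1/2$, we also find the exact exponent: without constraints, the best guaranteed correlation between the true and inferred rewards is of order $n^{-1/(\lceil 1/\delta\rceil-2)}$. The negative results come from a new theorem of Borsuk–Ulam type, and they fail for discontinuous models.

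## 1 Introduction

Inverse reinforcement learning (IRL) is the problem of working out what an agent wants from what it does (Ng and Russell, 2000). An IRL algorithm assumes a *behavioural model*, which assigns a policy to each reward function, and looks for a reward that explains the observed policy. No person follows such a model exactly. The inferred reward can therefore be trusted only if a small change in the policy has a small effect on it.

Skalse and Abate (2024a) prove that this fails for every continuous model. Their proof takes a reward that is indifferent between all policies, and adjusts it slightly in two opposite directions. The resulting rewards rank policies in opposite orders, but produce nearly the same behaviour. They suggest that restricting the set of rewards might mitigate their negative results. Here there is an obvious restriction to try, which is to keep one standardised representative of each non-trivial policy ordering. By compactness, every continuous injective model then tolerates perturbations of *some* positive size.

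In this paper, we determine how large that size can be. We allow any continuous model, including one designed only to be easy to invert, and any number of known linear constraints on the reward. We find a second obstruction, which is topological and survives standardisation. We then construct models which show that our bounds on it have the right order. Without constraints, and for a fixed useful accuracy, the results are as follows.

| Behavioural model | Tolerable perturbation with $n$ states |
|---|---|
| Boltzmann-rational or maximal causal entropy, at the best temperature | $O(n^{-1/2}\log n)$ in a simple environment |
| Best continuous model | $\Theta(1/\log n)$ in every environment |
| Best model, not necessarily continuous | $\Theta(1)$ in every environment |

### 1.1 Related Work

Skalse and Abate (2023) study misspecification in terms of equivalence relations on rewards. Skalse and Abate (2024a; 2024b) make this analysis quantitative, using the STARC metrics of Skalse et al. (2024). Hong et al. (2023) obtain stability bounds under a log-concavity assumption, and Chan et al. (2021) observe that an irrational demonstrator can be more informative than a rational one. We ask how informative *any* continuous demonstrator can be, and we know of no earlier answer to this question.

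The closest mathematical work concerns Property (H) of Kasparov and Yu. Cheng et al. (2026) and Braga et al. (2026) recently showed that maps of nonzero degree from the boundary of a cube, with the sup norm, to the Euclidean sphere of the same dimension have no dimension-free modulus of continuity. Cheng et al. also determine the sharp logarithmic growth of the Lipschitz constants. In our setting, this gives an obstruction when there are two actions, there are no constraints, and the model is a homeomorphism onto the boundary of the policy space. The combination of a topological argument with a Poincaré or expansion inequality, which we also use, appears in these works.

A general model is not covered by those results. Its image can be a folded set of large codimension, and its inverse is defined only on that set. Our contributions are an obstruction that holds in every codimension, the sharp dependence on that codimension, and the exact exponents for perturbations of fixed size.

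We borrow several techniques. The use of elementary abelian groups in Borsuk–Ulam arguments goes back to Özaydin (1987) and Fadell and Husseini (1988), among others. One of our graphs is a random Cayley graph, as in Alon and Roichman (1994). The other adapts the BCH-code graphs of Alon (1994) and Alon and Kahale (1998). Our models combine logarithmic companding, a relative of the Mazur map, with a continuous version of the universal quantiser of Boufounos (2012).

### 1.2 Preliminaries

An environment has a finite state set $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition function $\tau$, an initial distribution $\mu_0$, and a discount $\gamma\in(0,1)$. All states are reachable. A reward is a function $R:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R$, and $J_R(\pi)$ is the expected discounted return of the policy $\pi$. We write
$$n=|\mathcal S|,\qquad N=n(|\mathcal A|-1),$$
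so that the set $\Pi$ of stationary policies has dimension $N$. The unit sphere of $\mathbb R^{d+1}$ is $S^d$. Unmarked norms are Euclidean, and unmarked logarithms are natural.

## 2 Theoretical Framework

In this section, we specify how rewards and policies are compared, and define the quantities that we will estimate.

### 2.1 Reward and Policy Metrics

We use the STARC metric of Skalse and Abate (2024a, Definition 2 and Appendix B). It first projects each reward orthogonally onto an $N$-dimensional subspace $\mathcal C$, which removes potential shaping and $S'$-redistribution. It then rescales each nonzero projection to unit length, and returns half the distance between the results. The unit vectors of $\mathcal C$ are the *standardised* rewards. For these,
$$d^{\mathrm{STARC}}(R,R')=\sqrt{\tfrac12\big(1-\langle R,R'\rangle\big)}.$$
We call $\langle R,R'\rangle$ their *correlation*. Orthogonal rewards are at distance $1/\sqrt2$, which in high dimension is the error of a random guess.

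We compare policies by their largest total variation distance at any state:
$$d^\Pi(\pi,\pi')=\max_s\tfrac12\sum_a|\pi(a\mid s)-\pi'(a\mid s)|.$$
This is generous to the learner, since a small perturbation must be small everywhere. Our negative results carry over to every smaller metric, such as an average over states.

### 2.2 Defining Optimal Robustness

Let $L\subseteq\mathcal C$ be a linear subspace of dimension $d+1\ge2$, and let $\hat{\mathcal R}\cong S^d$ be its unit sphere. Set
$$k=N-d,\qquad \Lambda=n/k.$$
Thus $\hat{\mathcal R}$ consists of the standardised rewards that satisfy $k-1$ known linear constraints. If $k=1$, then every non-trivial policy ordering induced by a reward is represented.

A model $f:\hat{\mathcal R}\to\Pi$ is *$\epsilon/\delta$-separating* if $d^\Pi(f(R),f(R'))\le\delta$ implies $d^{\mathrm{STARC}}(R,R')\le\epsilon$.

**Definition 1.** The *optimal tolerance* $\delta^\star(\epsilon)$ is the supremum of all $\delta$ for which some continuous $f:\hat{\mathcal R}\to\Pi$ is $\epsilon/\delta$-separating. The *optimal correlation* is
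$$\rho^\star(\delta)=\sup_{f\text{ continuous}}\ \min\big\{\langle R,R'\rangle: d^\Pi(f(R),f(R'))\le\delta\big\}.$$

### 2.3 Background Results

Two results of Skalse and Abate (2024a) give these quantities their meaning. By their Theorem 2, a model is $\epsilon/\delta$-separating exactly when it is $\epsilon$-robust to $\delta$-perturbation. By their Theorem 3, the tolerance would be zero for every $\epsilon<1$ if the reward set contained all *unstandardised* rewards of some fixed positive norm. Hence $\delta^\star$ measures how far that theorem can be evaded by restricting to $\hat{\mathcal R}$.

## 3 Optimal Perturbation Robustness

We first state our two main results, and then the obstruction and the construction from which they follow. All proofs are in Appendix A.

### 3.1 Matching Bounds

**Theorem 1.** *For every environment, every $L$, and every $\epsilon\in(0,1/\sqrt2)$,*
$$\frac{c}{\log(2+\Lambda)}\le\delta^\star(\epsilon)\le\frac{C}{\log(2+\Lambda)},$$
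*where $C$ depends only on $\epsilon$, and $c>0$ depends only on $\epsilon$ and $|\mathcal A|$. If instead $\epsilon\in[1/\sqrt2,1)$, then $\delta^\star(\epsilon)\ge 1/(2(|\mathcal A|-1))$.*

There is thus a threshold exactly at the accuracy of a random guess. Below it, the tolerance stays bounded away from zero if and only if $k=\Omega(n)$. Even $n^{0.99}$ constraints improve it by only a constant factor.

We can also fix the size of the perturbation, and ask how much of the reward can still be recovered.

**Theorem 2.** *Let $|\mathcal A|=2$, let $r\ge1$ be an integer, and let $\frac1{r+2}\le\delta<\frac1{r+1}$. If $k=1$, then*
$$\tfrac14\,n^{-1/r}\le\rho^\star(\delta)\le32r^2\,n^{-1/r}.$$
*For every $k$, with an absolute constant $c>0$,*
$$c\,\big(\Lambda\log(2+\Lambda)\big)^{-1/r}\le\rho^\star(\delta)\le32r^2\,\Lambda^{-1/r}.$$

The exponent is a step function of $\delta$. For example, without constraints, the optimal correlation has order $1/n$ for all $\delta\in[1/3,1/2)$, and order $1/\sqrt n$ for all $\delta\in[1/4,1/3)$.

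### 3.2 A Topological Obstruction

The upper bounds rest on the following result. It finds a balanced set of points on the sphere, on which each coordinate of a given map has a shape that we prescribe in advance.

**Theorem 3.** *Let $\Gamma=\mathbb F_2^j$ with $j\geq1$, and let $\phi:\Gamma\to\mathbb R$ be non-constant. Let $1\le d,n\le N$ be integers with*
$$(N-d)(|\Gamma|-1)<n.$$
*For every continuous $g:S^d\to\mathbb R^N$, there are points $(x_\alpha)_{\alpha\in\Gamma}$ in $S^d$ such that $\sum_\alpha x_\alpha=0$ and*
$$g_i(x_\alpha)=b_i+\lambda_i\,\phi(\alpha+v_i)\qquad\text{for all }i\text{ and }\alpha.$$
*Here $b_i\in\mathbb R$, $\lambda_i\ge0$, $v_i\in\Gamma$, and $\lambda_i=0$ for $i>n$.*

To use this, we take $\phi$ to be the distance from $0$ in an expanding Cayley graph on $\Gamma$ with diameter $m$. Probabilities lie in $[0,1]$, so $\lambda_i\le1/m$. Adjacent points therefore have similar policies. However, vectors that sum to zero cannot be strongly correlated along every edge of an expander. Two choices of graph give the two parts of the next theorem.

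**Theorem 4.** *Let $1\le d<N$, let $\Lambda=n/(N-d)$, and let $f:S^d\to\Pi$ be continuous.*

1. *If $\Lambda\ge4$ and $\rho\in(0,1)$, then there are $x,y\in S^d$ with*
$$\langle x,y\rangle\le\rho,\qquad d^\Pi(f(x),f(y))\le\frac{2\log(6/\rho^2)}{\log(\Lambda/2)}.$$
2. *For every integer $r\ge1$, there are $x,y\in S^d$ with*
$$\langle x,y\rangle\le32r^2\Lambda^{-1/r},\qquad d^\Pi(f(x),f(y))\le\frac1{r+2}.$$

Theorem 4 applies to any continuous family of rewards indexed by a sphere. It is therefore not tied to our standardisation, or to the STARC metric. To illustrate this, let the *uniform environment* be the one with two actions $a_0,a_1$ in which $\mu_0$ and every $\tau(s,a)$ are uniform.

**Corollary 1.** *In the uniform environment with $n\ge4$, let $f$ be a continuous model on the rewards with $\max J_R-\min J_R=1$. Then there are two such rewards $R,R'$, and policies $\pi_1,\pi_2$, with*
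$$d^\Pi(f(R),f(R'))\le\frac7{\log(n/2)},\qquad J_{R'}(\pi_2)\ge J_{R'}(\pi_1),\qquad J_R(\pi_1)-J_R(\pi_2)\ge\frac38.$$

### 3.3 Models That Attain the Bounds

Fix an action $a_0$. A point $z\in[0,1]^N$ defines a policy by $\pi(a\mid s)=z_{s,a}/(|\mathcal A|-1)$ for $a\ne a_0$. These policies satisfy
$$d^\Pi(\pi,\pi')\ge\|z-z'\|_\infty/(|\mathcal A|-1).\tag{1}$$
It is therefore enough to construct maps into the cube.

**Theorem 5.** *There is an absolute constant $C_0\ge2$ with the following property. Let $r\ge1$ be an integer, and let $\delta<1/(r+1)$, $t>0$, and $\eta\in(0,1/2]$. Put $H=C_0\frac Nk\log\frac N{k\eta}$. Then there is a continuous $z:S^d\to[0,1]^N$ such that*
$$\|z(x)-z(y)\|_\infty\le\delta\quad\Longrightarrow\quad\langle x,y\rangle\ge\frac{1-He^{-rt}}{\cosh t}-3\eta.$$
*The same conclusion holds with $H=d+1$ and $\eta=0$.*

The map reports each coordinate of the reward on a logarithmic scale. If there are spare coordinates, it uses them to record a sketch of the largest entries, which shortens the range that the scale must cover.

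In the uniform environment with $k=1$, this is a noisily rational model. It takes the better action with probability at least $1/2$, and this probability is a nondecreasing function of the advantage. The standard models do much worse there.

**Proposition 1.** *In the uniform environment with $k=1$, fix $\epsilon<1/\sqrt2$. If the Boltzmann-rational model or the maximal causal entropy model is $\epsilon/\delta$-separating for some temperature or entropy weight, then $\delta=O(n^{-1/2}\log n)$.*

Finally, the loss in Theorem 1 is not caused by a shortage of distinguishable policies.

**Proposition 2.** *For every environment and $\epsilon\in(0,1)$, some model on $\hat{\mathcal R}$, not necessarily continuous, is $\epsilon/\delta$-separating with $\delta=\epsilon/(3(|\mathcal A|-1))$.*

## 4 Discussion

We have determined how far standardisation and linear prior knowledge can repair the sensitivity of IRL to perturbations. The tolerance becomes positive, but it tends to zero in large environments unless the number of constraints is proportional to the number of states. This holds even for a cooperative demonstrator, provided that its behaviour depends continuously on its preferences. On the other hand, the unavoidable loss is only logarithmic, whereas the standard models can lose a polynomial factor.

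Our analysis has some limitations. It is a worst-case analysis. We have not determined how the constants in Theorem 1 depend on $|\mathcal A|$, or on $\epsilon$ as $\epsilon\to0$. A logarithmic factor remains in Theorem 2 when $k$ is large. Moreover, in a general environment our models are built to communicate the reward, and need not earn a high return. It would be interesting to know how much further the tolerance falls if the demonstrator must also be nearly optimal.

## A Proofs

The subsections follow the order of Section 3. Appendix A.1 uses Theorems 4 and 5, which are proved independently of it in A.2 and A.3.

### A.1 Matching Bounds

**Proof of Theorem 1.** For the upper bound, if $\Lambda\ge4$, apply Theorem 4(1) with $\rho=(1-2\epsilon^2)/2$. The resulting rewards have STARC distance greater than $\epsilon$. If $\Lambda<4$, use $\delta^\star(\epsilon)\le1$.

For the lower bound, apply Theorem 5 with $t=\epsilon$, $\eta=\epsilon^2/3$, and $r=\lceil\epsilon^{-1}\log(2H/\epsilon^2)\rceil$. Since $1/\cosh t\ge1-t^2/2$, the guaranteed correlation is at least
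$$(1-\epsilon^2/2)^2-\epsilon^2\ge1-2\epsilon^2.$$
By (1), $\delta^\star(\epsilon)\ge1/((r+1)(|\mathcal A|-1))$. Since $N/k=(|\mathcal A|-1)\Lambda$, we have $r=O_{\epsilon,|\mathcal A|}(\log(2+\Lambda))$.

For the last claim, use $r=1$, $H=d+1$, $\eta=0$, and $e^t=2H$. The guaranteed correlation is positive, so the STARC distance is less than $1/\sqrt2$. ∎

**Proof of Theorem 2.** The upper bounds are Theorem 4(2). For the lower bounds, note that $N=n$, and apply Theorem 5 with $e^{rt}=2H$. Since $\cosh t\le e^t$,
$$\rho^\star(\delta)\ge\tfrac12(2H)^{-1/r}-3\eta.$$
If $k=1$, take $H=n$ and $\eta=0$.

In general, take $\eta=c_1\Lambda^{-2}$, so that $H=C_0\Lambda\log(\Lambda^3/c_1)$. For a sufficiently small absolute constant $c_1$, we have $24\eta H\le1$ for all $\Lambda\ge1$. Then $3\eta\le\frac14(2H)^{-1/r}$, and so $\rho^\star(\delta)\ge\frac14(2H)^{-1/r}$. Finally, $H=O(\Lambda\log(2+\Lambda))$. ∎

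### A.2 A Topological Obstruction

Let $W$ be the space of real functions on $\Gamma$ with sum zero. It has dimension $w=|\Gamma|-1$, and $\Gamma$ acts on it by translation. We use Borel equivariant cohomology $H_\Gamma^*$ with coefficients in $\mathbb F_2$, and the following standard facts.

- **(F1)** $H^*(B\Gamma)$ is a polynomial ring, and hence an integral domain. Since $W$ is the sum of the non-trivial characters of $\Gamma$, its mod 2 Euler class $e\in H^w(B\Gamma)$ is the product of all nonzero linear forms. In particular, $e\ne0$.
- **(F2)** An equivariant map $A:(Y,Y')\to(W^l,W^l\setminus\{0\})$ pulls the Thom class back to a class $U_A\in H_\Gamma^{lw}(Y,Y')$. This class is invariant under equivariant homotopies of pairs, and vanishes if $A$ has no zeros. Its image in $H^*_\Gamma(Y)$ is $e^l$.
- **(F3)** For a bundle whose fibre is a compact $q$-manifold with boundary, integration over the fibre sends cohomology relative to the fibrewise boundary to the cohomology of the base, lowering degree by $q$. It is linear over the cohomology of the base, and commutes with pullback. Over a point, it is evaluation on the mod 2 fundamental class.
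- **(F4)** The $n$-fold join $E=\Gamma*\dots*\Gamma$ is a free, $(n-2)$-connected $\Gamma$-complex. Hence $H^i(B\Gamma)\to H^i(E/\Gamma)$ is injective for $i\le n-1$.

**Proof of Theorem 3.** Subtracting a constant, we may assume that $\phi\in W\setminus\{0\}$. Define $G:(S^d)^\Gamma\to W^N$ by
$$G_i(x)(\alpha)=g_i(x_\alpha)-\frac1{|\Gamma|}\sum_\beta g_i(x_\beta).$$
A point of $E$ is a formal convex combination $\theta_1v_1\oplus\dots\oplus\theta_nv_n$ of elements of $\Gamma$. Let $\psi:E\to W^N$ send this point to
$$\big(\theta_1\phi(\cdot+v_1),\dots,\theta_n\phi(\cdot+v_n),0,\dots,0\big).$$
Both maps are continuous and equivariant, and $\psi$ has no zeros. We need a configuration $x$ with sum zero such that $G(x)$ lies in the closed cone
$$Z=\{\lambda\psi(y):\lambda\ge0,\ y\in E\}.$$
Fix a unit vector $o\in\mathbb R^{d+1}$. By compactness, it suffices to find, for each $\zeta\in(0,1)$, a configuration with $G(x)\in Z$ and $\sum_\alpha x_\alpha=\zeta o$. Suppose that none exists for some $\zeta$.

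*Step 1: a manifold of configurations.* Let $P$ be the orthogonal projection onto $o^\perp\cong\mathbb R^d$, and let
$$X=\Big\{x\in(S^d)^\Gamma:\ P\sum_\alpha x_\alpha=0,\ \ \Big\langle\sum_\alpha x_\alpha,o\Big\rangle\ge\zeta\Big\}.$$
The differential of $x\mapsto\sum_\alpha x_\alpha$ has image $\sum_\alpha x_\alpha^\perp$. This is all of $\mathbb R^{d+1}$, unless every $x_\alpha$ equals $\pm u$ for a single unit vector $u$.

At such an exceptional point of $X$, the sum is a nonzero integer multiple of $u$, and also a multiple of $o$. Thus $u=\pm o$, the inequality defining $X$ is strict, and the differential maps onto $o^\perp$. It follows that $X$ is a compact smooth $\Gamma$-manifold of dimension $d|\Gamma|-d=dw$, with boundary $\partial X=\{x:\sum_\alpha x_\alpha=\zeta o\}$.

*Step 2: a map of odd degree.* Define the equivariant map $T:X\to W^d$ by $T(x)=(Px_\alpha)_\alpha$. Its zeros are the configurations with every $x_\alpha=\pm o$ and fewer than $|\Gamma|/2$ minus signs. These lie in the interior of $X$.

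Near each zero, $(Px_\alpha)_\alpha$ is a chart of $(S^d)^\Gamma$ that identifies $X$ locally with $W^d$. Each zero is therefore non-degenerate. Their number is $\sum_{i<|\Gamma|/2}\binom{|\Gamma|}i$, which is odd because $|\Gamma|$ is a power of two. Writing $\int$ for integration over the fibre $X$, we obtain $\int U_T=1$.

*Step 3: the class of $G$.* By assumption, $G(\partial X)$ misses $Z$, which contains $0$. Hence $U_G\in H^{Nw}_\Gamma(X,\partial X)$ is defined. The product of two classes relative to $\partial X$ is unchanged if either one is replaced by its image in absolute cohomology. By (F2),
$$e^d\,U_G=U_T\,U_G=e^N\,U_T.$$
Integrating gives $e^d\int U_G=e^N$. By (F1),
$$\int U_G=e^{N-d}\ne0.$$

*Step 4: the contradiction.* Pull the bundle with fibre $X$ back along $E/\Gamma\to B\Gamma$. Then $U_G$ becomes the class of the map $(y,x)\mapsto G(x)$ on $(E\times X,E\times\partial X)$. Consider the equivariant maps
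$$(y,x)\mapsto G(x)-\lambda\psi(y),\qquad\lambda\ge0.$$
By assumption, none of them has a zero on $E\times\partial X$. For large $\lambda$ there are no zeros at all, since $G$ is bounded and $\psi$ is bounded away from zero. The pulled-back class therefore vanishes by (F2).

By (F3), $e^{N-d}$ maps to zero in $H^*(E/\Gamma)$. Its degree is $(N-d)w\le n-1$, which contradicts (F4). ∎

We next construct the graphs. For a probability distribution $\nu$ on $\Gamma$, and a character $\chi:\Gamma\to\{\pm1\}$, write $\hat\nu(\chi)=\mathbb E_{\beta\sim\nu}[\chi(\beta)]$. Call $\nu$ a *$(\rho,m)$-distribution* if both of the following hold:

- $\hat\nu(\chi)\le\rho$ for every non-trivial $\chi$. This bound is one-sided.
- Some element of $\Gamma$ is not a sum of fewer than $m$ elements of $\operatorname{supp}\nu$.

**Lemma 1.** *Suppose that $|\Gamma|\le\Lambda$, and that $\Gamma$ has a $(\rho,m)$-distribution $\nu$ for an integer $m\ge1$. Then for every continuous $f:S^d\to\Pi$ there are $x,y$ with $\langle x,y\rangle\le\rho$ and $d^\Pi(f(x),f(y))\le1/m$.*

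*Proof.* Let $\phi(\alpha)$ be the minimum of $m$ and the distance from $0$ to $\alpha$ in the Cayley graph of $\operatorname{supp}\nu$. Then $\phi$ takes the values $0$ and $m$, and changes by at most $1$ along an edge.

Fix distinct actions $a_0,a_1$. Let $g(x)$ list the $N$ probabilities $f(x)(a\mid s)$ with $a\ne a_0$, starting with the $n$ probabilities of $a_1$. Since $(N-d)|\Gamma|\le n$, Theorem 3 applies. Each $g_i$ takes values in $[0,1]$, so $\lambda_i\le1/m$.

If $\beta\in\operatorname{supp}\nu$, then $f(x_\alpha)$ and $f(x_{\alpha+\beta})$ agree on all actions other than $a_0$ and $a_1$, and differ by at most $1/m$ on $a_1$ at every state. Their distance is therefore at most $1/m$.

Now let $\hat x(\chi)=\mathbb E_\alpha[\chi(\alpha)x_\alpha]$, with $\alpha$ uniform. This vanishes at the trivial character, and Parseval's identity gives $\sum_\chi\|\hat x(\chi)\|^2=1$. Thus
$$\mathbb E_{\alpha,\ \beta\sim\nu}\langle x_\alpha,x_{\alpha+\beta}\rangle=\sum_\chi\hat\nu(\chi)\|\hat x(\chi)\|^2\le\rho.$$
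Some edge therefore has correlation at most $\rho$. ∎

**Lemma 2.** *If $|\Gamma|\ge4$ and $\rho\in(0,1)$, then $\Gamma$ has a $(\rho,m)$-distribution with $m\ge\log|\Gamma|/(2\log(6/\rho^2))$.*

*Proof.* Let $\nu$ be the empirical distribution of $M$ independent uniform elements, where
$$M=\lceil2\rho^{-2}\log|\Gamma|\rceil\le3\rho^{-2}\log|\Gamma|.$$
By Hoeffding's inequality, each non-trivial $\chi$ has $\hat\nu(\chi)>\rho$ with probability at most $e^{-M\rho^2/2}\le1/|\Gamma|$. We can therefore fix an outcome in which this happens for none of them.

Since $\rho<1$, the support of $\nu$ generates $\Gamma$. Let $m$ be the diameter of its Cayley graph. With $u=\rho^2/6$,
$$|\Gamma|\le\sum_{i\le m}\binom Mi\le u^{-m}(1+u)^M\le u^{-m}|\Gamma|^{1/2}.$$
Taking logarithms gives the claim. ∎

The next lemma uses Weil's bound (Lidl and Niederreiter, 1997, Theorem 5.38). If $q$ is a power of two, $\operatorname{Tr}:\mathbb F_q\to\mathbb F_2$ is the trace, and $Q\in\mathbb F_q[\xi]$ has odd degree, then
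$$\Big|\sum_{\xi\in\mathbb F_q}(-1)^{\operatorname{Tr}Q(\xi)}\Big|\le(\deg Q-1)\sqrt q.$$

**Lemma 3.** *For every $r\ge1$ and every power of two $q\ge2$, the additive group $\Gamma=\mathbb F_q^r\times\mathbb F_2\times\mathbb F_2$ has a $(4r^2/q,\ r+2)$-distribution.*

*Proof.* Let
$$b(\xi)=\big(\xi,\xi^3,\dots,\xi^{2r-1},\operatorname{Tr}\xi^{2r+1}\big)\in\mathbb F_q^r\times\mathbb F_2.$$
Let $\nu$ be the law of $(b(\xi)+b(\xi'),1)$, for independent uniform $\xi,\xi'\in\mathbb F_q$. Each Fourier coefficient of $\nu$ has the form
$$\pm\big(\mathbb E_\xi(-1)^{\operatorname{Tr}Q(\xi)}\big)^2,$$
where $Q$ contains only odd powers, of degree at most $2r+1$. If $Q\ne0$, Weil's bound shows that this is at most $4r^2/q$. The only non-trivial character with $Q=0$ is the sign of the last coordinate, and its coefficient is $-1$.

Now suppose that $(0,1,r\bmod2)$ is a sum of $l\le r+1$ elements of the support. The last coordinate forces $l\le r$. Let $I$ be the set of nonzero field elements that occur an odd number of times among the $2l$ elements involved, so that $|I|\le2r$.

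The first $r$ coordinates give $\sum_{\xi\in I}\xi^i=0$ for odd $i<2r$. Squaring repeatedly extends this to all $1\le i\le2r$. The vectors $(\xi,\xi^2,\dots,\xi^{2r})$ for $\xi\in I$ are linearly independent, by the Vandermonde determinant, so $I$ is empty. The trace coordinate of the sum is then $0$, which is a contradiction. ∎

**Proof of Theorem 4.** For part 1, choose $\Gamma$ with $\Lambda/2<|\Gamma|\le\Lambda$, and apply Lemmas 1 and 2.

For part 2, if $\Lambda^{1/r}<8$, then we may take $x=y$. Otherwise, let $q$ be the largest power of two with $4q^r\le\Lambda$. Then $q\ge2$ and $q>\frac12(\Lambda/4)^{1/r}\ge\Lambda^{1/r}/8$. Now apply Lemmas 1 and 3. ∎

**Proof of Corollary 1.** Describe a policy by $p\in[-1,1]^n$, where $p_s=2\pi(a_1\mid s)-1$. For $x\in S^{n-1}$, let $u(x)_s=x_s|x_s|$, and set
$$R_x(s,a_1,\cdot)=-R_x(s,a_0,\cdot)=\tfrac12n(1-\gamma)\,u(x)_s.$$
Then $J_{R_x}(p)=\frac12\langle u(x),p\rangle$, whose range has length $\|u(x)\|_1=1$.

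Apply Theorem 4(1) to $x\mapsto f(R_x)$ with $\rho=1/2$, noting that $2\log24<7$. For the resulting pair $x,y$,
$$\max_{\|p\|_\infty\le1,\ \langle u(y),p\rangle\le0}\langle u(x),p\rangle=\min_{c\ge0}\|u(x)-c^2u(y)\|_1\ge\min_{c\ge0}\tfrac12\|x-cy\|^2\ge\tfrac38.$$
The equality is linear programming duality. The first inequality uses $\big|a|a|-b|b|\big|\ge\frac12(a-b)^2$, and the second uses $\langle x,y\rangle\le1/2$. Take $R=R_x$ and $R'=R_y$, and let $\pi_1,\pi_2$ correspond to a maximiser $p$ and to $-p$. ∎

### A.3 Models That Attain the Bounds

We begin with the logarithmic scale for a single coordinate.

**Lemma 4.** *Let $h,t>0$, let $r\ge1$ be an integer, and let $\delta<1/(r+1)$. There is a continuous nondecreasing $p:[-h,h]\to[0,1]$ such that*
$$|p(u)-p(u')|\le\delta\quad\Longrightarrow\quad uu'\ge\frac{\frac12(u^2+u'^2)-h^2e^{-rt}}{\cosh t}.$$

*Proof.* Choose $\Omega\in\big(\frac{(r+1)t}2,\frac{(r+2)t}2\big)$ so close to the upper end that $2\sinh^2\Omega\ge\sinh^2\frac{(r+2)t}2$. The interval $[-\Omega,\Omega-(r+1)t]$ has length strictly between $0$ and $t$. Let $\sigma$ vanish on this interval, and then rise linearly to $1/(r+1)$ at $-\Omega+t$. Extend it by
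$$\sigma(\omega+t)=\sigma(\omega)+\frac1{r+1}.$$
Then $\sigma$ is continuous and nondecreasing, with $\sigma(-\Omega)=0$ and $\sigma(\Omega)=1$. Put $a=h/\sinh\Omega$, and define $p(a\sinh\omega)=\sigma(\omega)$ for $|\omega|\le\Omega$.

Let $u=a\sinh\omega$ and $u'=a\sinh\omega'$, and suppose that $|p(u)-p(u')|\le\delta$. Then $\Delta=|\omega-\omega'|<t$. Expanding $\sinh^2(\omega-\omega')$ gives the identity
$$u^2+u'^2-2uu'\cosh\Delta=a^2\sinh^2\Delta.$$
Both $\cosh$ and $\sinh^2/\cosh$ are increasing on $[0,\infty)$, so
$$uu'=\frac{u^2+u'^2}{2\cosh\Delta}-\frac{a^2\sinh^2\Delta}{2\cosh\Delta}\ge\frac{u^2+u'^2-a^2\sinh^2t}{2\cosh t}.$$
Finally, $\sinh(t+rt/2)\ge e^{rt/2}\sinh t$, which gives $a^2\sinh^2t\le2h^2e^{-rt}$. ∎

We next construct the sketch. A vector is *$\ell$-sparse* if it has at most $\ell$ nonzero entries.

**Lemma 5.** *There is an absolute constant $C_1\ge1$ with the following property. Let $1\le\ell\le D$, let $\eta\in(0,1/2]$, and let $K\ge C_1\ell\log\frac{eD}{\ell\eta}$. Then some continuous $\kappa:\mathbb R^D\to[0,1]^K$ satisfies $\|\kappa(v)-\kappa(v')\|_\infty=1$ for all $\ell$-sparse $v,v'$ in the unit ball with $\|v-v'\|>\eta$.*

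*Proof.* Let $F:\mathbb R\to[0,1]$ be continuous, equal to $0$ within $1/5$ of $\mathbb Z$, and equal to $1$ within $1/5$ of $\mathbb Z+\frac12$. For $i\le K$, independently draw a standard Gaussian vector $g_i$ and a uniform $\theta_i\in[0,1]$. Set
$$Y_i(v)=\langle g_i,v\rangle/\eta+\theta_i,\qquad\kappa_i=F\circ Y_i.$$
For each set of $\ell$ coordinates, take an $(\eta/1000)$-net of the unit ball on those coordinates. The union $\mathcal N$ of these nets can be chosen with $|\mathcal N|\le(3000eD/(\ell\eta))^\ell$.

Fix $v_0,v_0'\in\mathcal N$ at distance at least $\eta/2$. Call $i$ *good* if $Y_i(v_0)$ is within $1/10$ of $\mathbb Z$ and $Y_i(v_0')$ is within $1/10$ of $\mathbb Z+\frac12$. Modulo $1$, the variable $Y_i(v_0)$ is uniform and independent of $Y_i(v_0')-Y_i(v_0)$. This difference is Gaussian with standard deviation at least $1/2$, so its density modulo $1$ is at least
$$1-2\sum_{l\ge1}e^{-\pi^2l^2/2}>\tfrac12.$$
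Each index is thus good with probability at least $1/50$. By the Chernoff bound, at least $K/100$ indices are good, except with probability $e^{-K/400}$.

A $K\times\ell$ standard Gaussian matrix with $\ell\le K$ has operator norm at most $3\sqrt K$, except with probability $e^{-K/2}$ (Davidson and Szarek, 2001, Theorem II.13). If $C_1$ is large enough, a union bound lets us fix an outcome in which every pair above has at least $K/100$ good indices, and this norm bound holds for every set of $\ell$ columns of the matrix with rows $g_i$.

Given $v,v'$, choose approximations $v_0,v_0'$ from nets on coordinate sets containing their respective supports. These approximations are at distance at least $\eta/2$. Moreover,
$$\sum_i(Y_i(v)-Y_i(v_0))^2\le9\cdot10^{-6}K.$$
Hence at most $9\cdot10^{-4}K$ indices have $|Y_i(v)-Y_i(v_0)|>1/10$, and likewise for $v'$. Since $18\cdot10^{-4}<1/100$, some good index is in neither exceptional set. At that index, $\kappa_i(v)=0$ and $\kappa_i(v')=1$. ∎

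**Proof of Theorem 5.** Let $D=d+1$, so that $N-D=k-1$. Apply Lemma 4 with $h=1$ to each coordinate of $x$, and pad with zeros. Summing over the coordinates proves the claim for $H=D$ and $\eta=0$. This also proves the general claim whenever $H\ge D$.

Now suppose that $H<D$. Put $h=\sqrt{H/D}$ and $\ell=\lfloor D/H\rfloor$. Since $H\ge1$, we have $1\le\ell\le D$. Write $x=u+v$, where $u$ is obtained by clipping each coordinate of $x$ to $[-h,h]$. Both $u$ and $v$ depend continuously on $x$ and lie in the unit ball, and $v$ is $\ell$-sparse.

We first check that Lemma 5 applies with $K=k-1$. Let $B=N/(k\eta)\ge2$, so that $H/\eta=C_0B\log B\le C_0B^2$. The function $\ell\mapsto\ell\log\frac{eD}{\ell\eta}$ is increasing on $(0,D]$, so
$$1\le\ell\log\frac{eD}{\ell\eta}\le\frac NH\log\frac{eH}\eta\le\frac k{C_0}\big(2+\log_2(eC_0)\big)\le\frac k{2C_1}$$
for a sufficiently large absolute constant $C_0$. In particular $k\ge2$, and so $K\ge k/2$ meets the hypothesis of the lemma.

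With $p$ from Lemma 4 and $\kappa$ from Lemma 5, define
$$z(x)=\big(p(u_1),\dots,p(u_D),\kappa(v)\big).$$
Suppose that $x=u+v$ and $y=u'+v'$ satisfy $\|z(x)-z(y)\|_\infty\le\delta$. Let $b=\frac12(\|u\|^2+\|u'\|^2)\le1$. Lemma 4 gives
$$\langle u,u'\rangle\ge\frac{b-He^{-rt}}{\cosh t}.$$
Since $\delta<1$, Lemma 5 gives $\|v-v'\|\le\eta$. Using $\|x\|=\|y\|=1$, we obtain
$$\langle u,v'\rangle+\langle u',v\rangle+\langle v,v'\rangle\ge\langle u,v\rangle+\langle u',v'\rangle+\tfrac12(\|v\|^2+\|v'\|^2)-3\eta=1-b-3\eta.$$
Adding these two bounds, and using $1-b\ge(1-b)/\cosh t$, completes the proof. ∎

**Proof of Proposition 1.** In the uniform environment, $\mathcal C$ consists of the rewards that do not depend on the next state and satisfy $R(s,a_1)=-R(s,a_0)$. We can therefore choose orthonormal coordinates in which $x_s$ is a fixed positive multiple of $R(s,a_1)$. Since actions do not affect transitions, both models have the form
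$$\pi(a_1\mid s)=\frac1{1+e^{-\beta x_s}}$$
for some $\beta>0$. Fix $\theta\in(0,\pi/4)$ with $\sin2\theta<1-2\epsilon^2$.

If $\beta\sin\theta\le\log n$, then the opposite rewards $\pm n^{-1/2}(1,\dots,1)$ give policies at distance at most $\beta/(2\sqrt n)=O(n^{-1/2}\log n)$.

Otherwise, consider $(\cos\theta,\sin\theta,0,\dots,0)$ and $(\sin\theta,\cos\theta,0,\dots,0)$. Their STARC distance exceeds $\epsilon$, and their policies are at distance at most $e^{-\beta\sin\theta}\le1/n$. ∎

**Proof of Proposition 2.** The sphere $\hat{\mathcal R}$ has a Euclidean $\epsilon$-net with at most $(1+2/\epsilon)^N$ points. Partition it by nearest net point, breaking ties arbitrarily. Each cell has STARC diameter at most $\epsilon$.

The grid in $[0,1]^N$ with spacing $1/\lceil2/\epsilon\rceil$ has at least as many points as there are cells, so we can send the cells to distinct grid points. The spacing exceeds $\epsilon/3$, and the claim follows from (1). ∎
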